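\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,fullpage}
\usepackage[numbers,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\xhdr}[1]{\vspace{1.5mm}\noindent{\bf #1.}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pc}{\mathcal{P}}

\title{Classification Under Human Assistance\\ Without Stability or Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A support vector machine can be trained to leave some of its decisions to human experts. De, Okati, Zarezade and Gomez-Rodriguez proved that the loss saved by outsourcing samples is a weakly submodular set function, so that a greedy choice of these samples has an approximation guarantee. However, their proof needs the Lagrangian dual, a normalization of the offset and several pages of stability estimates. We give a proof of less than a page that needs none of these. More specifically, we compare the optimal classifier with one explicit perturbation of itself and with the zero classifier. This yields their linear and kernel theorems at once, under the same hypotheses and with a smaller denominator. One further comparison removes the size of the training set from that denominator and improves their bound for machines without offset.
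\end{abstract}

\section{Introduction}
Learned classifiers increasingly share their work with people. In medical screening, for example, a model may grade most images and refer the rest to a specialist. If we know this at training time, then the model need not fit the referred samples, and we should choose these samples together with its parameters.

Unfortunately, this choice is combinatorial. For support vector machines (SVMs), De et al.~\cite{cuha} wrote it as the maximization of $g-c$, where $g$ is the machine loss saved and $c$ is the human loss incurred. Their main theorem is a lower bound on the submodularity ratio~\cite{das} of $g$, from which guarantees for the distorted greedy algorithm~\cite{harshaw} follow. Their proof, the only one we are aware of, has two parts. To bound the gain of one sample from below, it derives the dual of the SVM and analyzes the dual variables. To bound the gain of a set from above, it shifts the offset until a sample lies on the margin and adapts the stability method of Bousquet and Elisseeff~\cite{bousquet} to control how far the solution moves when samples are removed. In our work, we replace both parts by direct comparisons of objective values.

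More specifically, we first observe that the theorem needs no stability estimate: the zero classifier has loss one per sample, so no gain exceeds the number of samples, and this is already enough. Then, we bound the gain of one sample by moving the classifier slightly in a direction that separates the reduced convex hulls of the two classes. Finally, we show that the number of samples can be replaced by a constant that depends only on the regularization and the norm of the features. Hence, the decay of the original bound with the size of the training set, which was described in~\cite{cuha} as tight and attributed to the instability of the offset~\cite{hush}, can be avoided.

\xhdr{Further related work}
We keep several ideas from~\cite{cuha}: bounding a marginal gain by the regularizer, measuring class overlap by reduced convex hulls, and separating the case of a long weight vector from the case in which a whole class has positive hinge loss. Our crude upper bound resembles their treatment of hard margin SVMs, and the bounds on the parameters in Appendix~\ref{app:strong} also appear in their paper. The comparison that begins that appendix, which evaluates additional samples at the old optimum, was used for regression without offset by Sivasubramanian et al.~\cite{selcon}. However, their lower bound minimizes the loss of a single sample, and this minimum is zero in the presence of an offset.

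Our work also relates to the geometry of SVMs. Reduced convex hulls are due to Bennett and Bredensteiner~\cite{bennett} and Crisp and Burges~\cite{crisp}. Rifkin et al.~\cite{rifkin} characterized the data for which the optimal weight vector vanishes, which is the degeneracy that we must exclude quantitatively. Finally, the threshold in our perturbation is suggested by the variational formula for a tail average~\cite{cvar}. None of these results is needed in our proofs.

\section{Problem Formulation}
In this section, we recall the setting of~\cite{cuha} and fix notation.

Let $\{(x_i,y_i)\}_{i\in\Vc}$ be a finite training set with $y_i\in\{-1,1\}$, and let $\phi_i=\Phi(x_i)$ be feature vectors in a real Hilbert space. The linear case is $\Phi(x)=x$, and in general $K_{ij}=\langle\phi_i,\phi_j\rangle$ is the kernel matrix. Given $\lambda>0$, put
\[
\kappa=\max_{i\in\Vc}\|\phi_i\|,\qquad \eta=2+\kappa/\sqrt{\lambda}.
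\]
We assume $\kappa>0$, as is needed for the bounds of~\cite{cuha} to be defined. For $\Ac\subseteq\Vc$, write $\Ac^{\pm}$ for the samples in $\Ac$ with label $\pm1$, and let $\Vc_{\min}=\min\{|\Vc^+|,|\Vc^-|\}$. The loss of a sample and the optimal loss of a set are
\[
\ell_i(w,b)=\lambda\|w\|^2+\big[1-y_i(\langle w,\phi_i\rangle+b)\big]_+,
\qquad
F(\Ac)=\min_{w,b}\sum_{i\in\Ac}\ell_i(w,b).
\]
We call any pair attaining this minimum \emph{optimal for $\Ac$}.\footnote{Projecting $w$ onto the span of the $\phi_i$ increases no loss, so the problem is finite dimensional. If $\Ac$ contains both labels, the objective is continuous and coercive. Otherwise, one of $(0,\pm1)$ has loss zero. Thus, an optimal pair exists.} Since $\ell_i\ge0$ and $\ell_i(0,0)=1$, we have
\begin{equation}\label{eq:zero}
0\le F(\Ac)\le|\Ac|.
\end{equation}

Under human assistance, we outsource a set $\Sc$ of at most $n$ samples, where $n\ge 0$ is an integer, and pay a non-negative modular cost $c(\Sc)$. Minimizing $F(\Vc\setminus\Sc)+c(\Sc)$ amounts to solving
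\begin{equation}\label{eq:problem}
\underset{|\Sc|\le n}{\text{maximize}}\quad g(\Sc)-c(\Sc),
\qquad\text{where}\quad g(\Sc)=F(\Vc)-F(\Vc\setminus\Sc).
\end{equation}
Write $g(\Lc\mid\Sc)=g(\Sc\cup\Lc)-g(\Sc)$ and $g(j\mid\Sc)=g(\{j\}\mid\Sc)$. The \emph{submodularity ratio} at budget $n$ is the largest $\gamma\le1$ such that
\begin{equation}\label{eq:ratio}
\sum_{j\in\Lc}g(j\mid\Sc)\ \ge\ \gamma\, g(\Lc\mid\Sc)
\qquad\text{whenever } |\Sc|\le n \text{ and } \Lc\subseteq\Vc\setminus\Sc.
\end{equation}
The size of $\Lc$ is unrestricted. The condition $|\Sc|\le n$ is how the budget enters the proofs in~\cite{cuha}, and their main theorem would be false without it (Appendix~\ref{app:examples}).

\section{Weak Submodularity and Approximation Guarantees for Support Vector Machines}
In this section, we bound $\gamma$ from below for an arbitrary feature map and deduce the theorems of~\cite{cuha}. Then, we strengthen the bound and state its consequence for the greedy algorithm.

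\xhdr{Monotonicity and weak submodularity}
We start with two immediate bounds on the gains (proven in Appendix~\ref{app:gains}):

\begin{proposition}\label{prop:gains}
Let $\Sc\subseteq\Vc$ and let $(w,b)$ be optimal for $\Ac=\Vc\setminus\Sc$. Then, for all $j\in\Ac$ and $\Lc\subseteq\Ac$,
\[
g(j\mid\Sc)\ge\ell_j(w,b)\ge\lambda\|w\|^2
\qquad\text{and}\qquad
g(\Lc\mid\Sc)\le|\Vc|.
\]
In particular, $g$ is monotone and, since $g(\emptyset)=0$, non-negative.
\end{proposition}

It remains to keep $w$ away from zero. For an integer $1\le s\le\Vc_{\min}$, define the reduced convex hulls and their distance by
\[
\Cc^{\pm}_{1/s}=\Big\{\sum_{i\in\Vc^{\pm}}\mu_i\phi_i \ \Big|\ \sum_{i\in\Vc^{\pm}}\mu_i=1,\ 0\le\mu_i\le\frac1s\Big\},
\qquad
\Delta_{1/s}=\min_{z^{\pm}\in\Cc^{\pm}_{1/s}}\|z^+-z^-\|.
\]
The hulls shrink as $s$ grows, so $\Delta_{1/s}$ is non-decreasing in $s$. Moreover, the centroid of any $s$ or more samples of one class lies in the reduced hull of that class. We can now state our main result (proven in Appendix~\ref{app:main}):

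\begin{theorem}\label{thm:main}
Let $n<\Vc_{\min}$, $s=\Vc_{\min}-n$ and\footnote{Since $s\le|\Vc|/2$ and $\Delta_{1/s}\le2\kappa$, the two terms in the minimum have product at most $1/4$. Hence, $\beta\le1/2$, and the cap $\gamma\le1$ plays no role.}
\[
\beta=\min\left\{\frac{1}{4\lambda}\left(\frac{s\,\Delta_{1/s}}{|\Vc|}\right)^2,\ \frac{\lambda}{\kappa^2}\right\}.
\]
Then, $g(j\mid\Sc)\ge\beta$ whenever $|\Sc|\le n$ and $j\notin\Sc$, and $\gamma\ge\beta/|\Vc|$.
\end{theorem}

Substituting the notation of~\cite{cuha} gives their main theorem and its kernel version (proven in Appendix~\ref{app:original}):

\begin{corollary}[the theorems of De et al.]\label{cor:original}
Let $\rho^*=\Vc_{\min}/|\Vc|$ and
\[
D=\eta+\frac{\eta^2}{2}\left(\frac12+\sqrt{\frac14+\frac{4|\Vc|(\eta-1)}{\eta^2}}\right)+(\eta-1)|\Vc|.
\]
\begin{itemize}
\item[(i)] Let $\Phi(x)=x$. Let $\Delta^*=\Delta_{1/s^*}$ be the smallest positive value among the distances $\Delta_{1/s}$, with $\Delta^*=s^*=0$ if there is none, and let $\sigma^*=s^*/|\Vc|$. If $n\le(\rho^*-\sigma^*)|\Vc|$, then
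\[
\gamma\ge\frac1D\min\left\{\frac{(\Delta^*\sigma^*)^2}{4\lambda},\ \frac{1}{(\eta-2)^2}\right\}.
\]
\item[(ii)] Let $\Phi$ be arbitrary and $Y=\operatorname{diag}(y_i)$. Let $\zeta$ be the minimum of $\mu^\top YKY\mu$ over all $\mu\ge0$ with $\sum_{i\in\Vc^+}\mu_i=\sum_{i\in\Vc^-}\mu_i=1$. If $\sigma^*\in(0,\rho^*]$ and $n\le(\rho^*-\sigma^*)|\Vc|$, then
\[
\gamma\ge\frac1D\min\left\{\frac{\zeta\,(\sigma^*)^2}{4\lambda},\ \frac{1}{(\eta-2)^2}\right\}.
\]
\end{itemize}
\end{corollary}

In~\cite{cuha}, part (ii) also assumes that $K$ has full rank. This ensures $\zeta>0$ but is not needed for the inequality.

Finally, a slightly more careful upper bound on the gain of a set gives a stronger result, which also covers SVMs without offset (proven in Appendix~\ref{app:strong}):

\begin{theorem}\label{thm:strong}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\gamma\ge\frac{\beta}{2\eta-1}.
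\]
If instead $b$ is fixed to zero in the definition of $F$, then $\gamma\ge\min\{(\eta-2)^{-2},\,1/2\}\big/\eta$ for every $n$.
\end{theorem}

Since $D\ge(\eta-1)|\Vc|\ge(2\eta-1)|\Vc|/3$, the first bound improves on Corollary~\ref{cor:original} by a factor of at least $|\Vc|/3$. If we replicate every sample $k$ times and multiply the budget by $k$, this bound does not change, whereas those of Corollary~\ref{cor:original} tend to zero as $k$ grows. Moreover, it cannot be multiplied by any universal constant larger than $3/2$ (Appendix~\ref{app:examples}). The second bound improves the theorem of~\cite{cuha} for SVMs without offset, which has the same numerator and the denominator $\eta+\eta^2/2$.

\xhdr{Proof sketch of the main result}
If $\|w\|<1/\kappa$, then every sample of one class, say the negative one, has positive hinge loss, so the hinge loss of this class is locally affine in the parameters. We add to the classifier a small multiple of an affine function that increases from the negative reduced hull toward the positive one. We choose its constant term so that only $s$ positive samples can be harmed. The negative samples then gain more than these $s$ samples lose, at a rate of at least $s\Delta_{1/s}$. At an optimum, the regularizer must grow at least as fast, and this forces $2\lambda|\Vc|\,\|w\|\ge s\Delta_{1/s}$.

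\xhdr{Distorted greedy algorithm}
Let $\mathrm{OPT}$ solve Eq.~\ref{eq:problem}. Harshaw et al.~\cite[Theorem 3]{harshaw} show that, for a monotone, non-negative and $\gamma_0$-weakly submodular $g$ and a non-negative modular $c$, distorted greedy with parameter $\gamma_0\in(0,1]$ returns a set $\Sc$ with $|\Sc|\le n$ and
\[
g(\Sc)-c(\Sc)\ge(1-e^{-\gamma_0})\,g(\mathrm{OPT})-c(\mathrm{OPT}).
\]
Their proof uses weak submodularity only in their Lemma 2, at the current iterate, which has fewer than $n$ elements. Therefore, Eq.~\ref{eq:ratio} suffices, and we may take $\gamma_0$ to be the appropriate bound in Theorem~\ref{thm:strong} whenever it is positive.

\section{Conclusions}
In this paper, we have derived the weak submodularity of SVMs under human assistance by comparing an optimal classifier with explicit competitors. The argument never measures the distance between two solutions, so the instability of the offset does not affect it.

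Some questions remain open. For example, our upper bound on the gain of a set uses little about the hinge loss, whereas our perturbation uses its piecewise linearity, and it would be interesting to find the corresponding bound for other margin losses. Moreover, our example of near tightness has $\kappa^2\ll\lambda$, and we have not determined the best dependence on $\eta$ under weak regularization.

\begin{thebibliography}{10}
\bibitem{bennett} K.~P. Bennett and E.~J. Bredensteiner. Duality and geometry in SVM classifiers. In \emph{ICML}, 2000.
\bibitem{bousquet} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.
\bibitem{crisp} D.~J. Crisp and C.~J.~C. Burges. A geometric interpretation of $\nu$-SVM classifiers. In \emph{NIPS}, 1999.
\bibitem{das} A.~Das and D.~Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In \emph{ICML}, 2011.
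\bibitem{cuha} A.~De, N.~Okati, A.~Zarezade, and M.~Gomez-Rodriguez. Classification under human assistance. In \emph{AAAI}, 2021. arXiv:2006.11845.
\bibitem{harshaw} C.~Harshaw, M.~Feldman, J.~Ward, and A.~Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In \emph{ICML}, 2019. arXiv:1904.09354, whose numbering we use.
\bibitem{hush} D.~Hush, C.~Scovel, and I.~Steinwart. Stability of unstable learning algorithms. \emph{Machine Learning}, 67:197--206, 2007.
\bibitem{rifkin} R.~Rifkin, M.~Pontil, and A.~Verri. A note on support vector machine degeneracy. In \emph{ALT}, pages 252--263, 1999.
\bibitem{cvar} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2(3):21--41, 2000.
\bibitem{selcon} D.~Sivasubramanian, R.~Iyer, G.~Ramakrishnan, and A.~De. Training data subset selection for regression with controlled generalization error. In \emph{ICML}, 2021. arXiv:2106.12491.
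\end{thebibliography}

\clearpage
\appendix

\section{Proof of Proposition~\ref{prop:gains}}\label{app:gains}
Using $(w,b)$ on $\Ac\setminus\{j\}$ gives $F(\Ac\setminus\{j\})\le F(\Ac)-\ell_j(w,b)$, which is the first claim. By Eq.~\ref{eq:zero}, $g(\Lc\mid\Sc)=F(\Ac)-F(\Ac\setminus\Lc)\le|\Vc|$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $|\Sc|\le n$, so that $\Ac=\Vc\setminus\Sc$ has at least $s$ samples of each class. Let $(w,b)$ be optimal for $\Ac$ and write $\Delta=\Delta_{1/s}$. It suffices to show that $\lambda\|w\|^2\ge\beta$. Indeed, by Proposition~\ref{prop:gains}, each term on the left of Eq.~\ref{eq:ratio} is then at least $\beta$, while $g(\Lc\mid\Sc)$ is at most $|\Vc|$ and vanishes for $\Lc=\emptyset$.

We may assume $\kappa\|w\|<1$ and $\Delta>0$, since otherwise $\lambda\|w\|^2\ge\beta$ is immediate. Negating $w$, $b$ and all the labels if necessary, we may also assume $b\ge0$. Then,
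\begin{equation}\label{eq:active}
1+\langle w,\phi_i\rangle+b>0\qquad\text{for all } i\in\Ac^-.
\end{equation}

First, we choose a perturbation. Write the point of least norm in the compact convex set $\Cc^+_{1/s}-\Cc^-_{1/s}$ as $\Delta\cdot u$, with $\|u\|=1$. By the nearest point property of convex sets, $\langle u,z\rangle\ge\Delta$ for every $z$ in this set. Let $\Pc$ consist of $s$ samples of $\Ac^+$ with the smallest values of $\langle u,\phi_i\rangle$, let $\tau$ be the largest of these $s$ values, and put $f(z)=\langle u,z\rangle-\tau$. Thus, $f(\phi_i)\le0$ on $\Pc$ and $f(\phi_i)\ge0$ on $\Ac^+\setminus\Pc$. The centroids $z^+$ of $\Pc$ and $z^-$ of $\Ac^-$ lie in $\Cc^+_{1/s}$ and $\Cc^-_{1/s}$, respectively, so
\begin{equation}\label{eq:centroids}
f(z^-)+\Delta\le f(z^+)\le0.
\end{equation}

Next, we replace $(w,b)$ by $(w+tu,\,b-t\tau)$ for small $t>0$, which adds $tf(\phi_i)$ to the score of sample $i$. By Eq.~\ref{eq:active}, the hinge loss of $i\in\Ac^-$ changes by exactly $tf(\phi_i)$. The hinge loss of $i\in\Pc$ increases by at most $-tf(\phi_i)$, and that of $i\in\Ac^+\setminus\Pc$ does not increase. Hence, by Eq.~\ref{eq:centroids} and $|\Ac^-|\ge s$, the change in the total hinge loss is at most
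\[
t\big(|\Ac^-|\,f(z^-)-s\,f(z^+)\big)\ \le\ ts\big(f(z^-)-f(z^+)\big)\ \le\ -ts\Delta.
\]
The regularizer $\lambda|\Ac|\,\|w\|^2$ increases by at most $\lambda|\Vc|(2t\|w\|+t^2)$. Since $(w,b)$ is optimal, we get $\lambda|\Vc|(2\|w\|+t)\ge s\Delta$. Letting $t\to0$ gives $\|w\|\ge s\Delta/(2\lambda|\Vc|)$, and so $\lambda\|w\|^2\ge\beta$. \qed

\section{Proof of Corollary~\ref{cor:original}}\label{app:original}
If $s^*=0$ in (i), the claim is $\gamma\ge0$, which holds by monotonicity. In all other cases, the condition on $n$ says that $s=\Vc_{\min}-n\ge\sigma^*|\Vc|>0$, so Theorem~\ref{thm:main} applies. In (i), $s\ge s^*$ gives $\Delta_{1/s}\ge\Delta^*$. In (ii), $\mu^\top YKY\mu=\|\sum_i\mu_iy_i\phi_i\|^2$ gives $\zeta=\Delta_1^2\le\Delta_{1/s}^2$. As $\lambda/\kappa^2=(\eta-2)^{-2}$, in both cases $\beta$ is at least the stated minimum. Finally, $D\ge(\eta-1)|\Vc|\ge|\Vc|$. \qed

\section{Proof of Theorem~\ref{thm:strong}}\label{app:strong}
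Let $\Lc\subseteq\Ac=\Vc\setminus\Sc$ and let $(w,b)$ be optimal for $\Bc=\Ac\setminus\Lc$, taking $(0,0)$ if $\Bc$ is empty. Using this pair on all of $\Ac$ gives
\[
g(\Lc\mid\Sc)=F(\Ac)-F(\Bc)\le\sum_{j\in\Lc}\ell_j(w,b).
\]
By Eq.~\ref{eq:zero}, $\lambda\|w\|^2\le1$, and hence $|\langle w,\phi_i\rangle|\le\eta-2$ for all $i\in\Vc$. We may choose the optimal pair with $|b|\le\eta-1$. Indeed, lowering a larger $b$ to $\eta-1$ leaves the hinge losses of positive samples at zero and does not increase those of negative samples, and the case $b<-(\eta-1)$ is symmetric. Therefore,
\[
\ell_j(w,b)\le1+1+(\eta-2)+|b|=\eta+|b|\le2\eta-1.
\]
So $g(\Lc\mid\Sc)\le(2\eta-1)|\Lc|$, while the left side of Eq.~\ref{eq:ratio} is at least $\beta|\Lc|$ by Theorem~\ref{thm:main}. This proves the first claim.

Without offset, Eq.~\ref{eq:zero} and Proposition~\ref{prop:gains} hold with the same proofs, and the argument above gives $g(\Lc\mid\Sc)\le\eta|\Lc|$. Put $a=\min\{\lambda/\kappa^2,1/2\}$. For any $w$, writing $r=\kappa\|w\|$, we have
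\[
\ell_j(w,0)\ge\frac{\lambda}{\kappa^2}\,r^2+[1-r]_+\ge a\big(r^2+2(1-r)\big)\ge a.
\]
Thus, $g(j\mid\Sc)\ge a$ for all $j\notin\Sc$ by Proposition~\ref{prop:gains}, and $\gamma\ge a/\eta$. \qed

\section{Two Examples}\label{app:examples}
Both examples are linear SVMs with offset on the real line, with $\lambda=1$. Neither is used in the proofs above.

\xhdr{The restriction on $\Sc$ is necessary}
Place positive samples at $0,0,1,1$ and negative samples at $0,-1,-1$. Then, $\Delta_1=0$, $\Delta_{1/2}=1/2$ and $\Delta_{1/3}=1$, so Corollary~\ref{cor:original}(i) gives a positive bound for $n=1$. Now let $\Sc$ consist of the four nonzero samples, in violation of the budget, and let $\Lc$ consist of the two positive samples at zero. With $p$ positive samples and one negative sample at zero, the optimal loss is $\min_b\{p[1-b]_++[1+b]_+\}$, which equals $2$ for $p\ge1$ and $0$ for $p=0$. Hence, $g(j\mid\Sc)=0$ for both $j\in\Lc$, whereas $g(\Lc\mid\Sc)=2$.

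\xhdr{Near tightness of Theorem~\ref{thm:strong}}
Let $0<\delta\le1$. With $p\ge q\ge1$, place $p$ positive samples at $\delta$ and $q$ negative samples at $-\delta$. The objective is at least $(p+q)w^2+2q(1-\delta w)$. This quadratic is minimized at $w=q\delta/(p+q)$, where equality holds with $b=1-\delta w$. So the optimal loss is $2q-q^2\delta^2/(p+q)$.

Now take $p=q+1$, $\Sc=\emptyset$ and $\Lc=\Vc^+$, and let $q\to\infty$ with $n$ fixed. Each $j\in\Lc$ has gain $q\delta^2/(4q+2)$, and removing all of $\Lc$ leaves zero loss. Therefore,
\[
\gamma\le\frac{(q+1)\,q\delta^2/(4q+2)}{2q-q^2\delta^2/(2q+1)}\longrightarrow\frac{\delta^2}{8-2\delta^2},
\qquad\text{whereas}\qquad
\frac{\beta}{2\eta-1}\longrightarrow\frac{\delta^2}{12+8\delta},
\]
because $\Delta_{1/s}=2\delta$, $s/|\Vc|\to1/2$ and $\eta=2+\delta$. The quotient of the two limits tends to $3/2$ as $\delta\to0$.

\end{document}
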